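# Learning Switched Linear Dynamics Together with the Switching Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to learn the matrices of a switched linear system jointly with the law that governs its hidden switching signal. The regressors are observed, the numbers of modes and variables are fixed, and a gap $\delta>0$ is allowed in the objective. We make no statistical assumption on the $N$ data points and impose no bound on the matrices. We present one randomized algorithm that uses $O(N^{1+\xi})$ operations for any fixed $\xi>0$, and apply it to three kinds of law. For an unknown *Markov chain* and Gaussian noise with bounded eigenvalue ratio, it reaches any attainable log-likelihood up to $\delta$ per sample. For *switching costs* under which staying in a mode is free, it solves the gap problem whenever the costs satisfy the triangle inequality. For bounded-error fitting under an *automaton constraint*, it does so whenever the minimal obstructions of the automaton have bounded size. Both conditions are exact. For every other rational cost matrix or automaton, the randomized Exponential Time Hypothesis implies that time $N^{\Omega(n)}$ is needed with $n$ regressors, several trajectories and a small enough gap. A minimum dwell time falls on the hard side. The constants in our running times are very large, so the contribution is a complexity classification.

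## 1 Introduction

A model of a switched system has two parts. Matrices $A_1,\dots,A_m$ describe the modes, and a *switching law* describes which sequences of modes are possible or likely. Berger, Narasimhamurthy, Watanabe, Lahijanian and Sankaranarayanan [4] showed that, given a tolerance gap and a bound on their entries, the matrices can be found in time linear in the number $N$ of data points. Their algorithm ignores the order of the data, and they fit a Markov model to the resulting modes afterwards. They list this separation as a limitation, since matrices that explain every point may produce a mode sequence that no good law explains.

In this paper, we ask when both parts can be learned together in time close to linear in $N$. Two simple approaches are available. One runs dynamic programming for every model on a fine grid, which needs a magnitude bound and takes time exponential in the bit length of the data. The other enumerates models that interpolate a few data points, which takes time $N^{a}$ with $a$ growing with the dimension. We determine when both costs can be avoided.

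| Switching law | Fitting criterion | Time $O(N^{1+\xi})$ with a gap, in every fixed dimension |
|---|---|---|
| Unknown Markov chain | Likelihood per sample, with bounded noise or constrained Gaussian noise | Always |
| Switching costs, zero for staying | Least squares or bounded error | Iff the triangle inequality holds |
| Finite automaton | Bounded error | Iff minimal obstructions have bounded size |

The "only if" statements assume the randomized Exponential Time Hypothesis (ETH). They show that prior knowledge can make identification harder. A penalty on the number of switches is tractable. Forbidding a single transition among three modes is not, and neither is requiring every mode to persist for two steps.

The algorithm first computes a constant number of models. Each is nearly optimal after a few data points are discounted, and no point is discounted often. A Ramsey argument then merges these models into one that is good at every time–mode pair used by many of their signals. It remains to find a single signal that avoids the rarely used pairs. Whether this is possible depends only on the law, and it is what separates the easy laws from the hard ones in both classifications.

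### 1.1 Related Work

Without a switching law, the problem is switching linear regression. Lauer [15] solves it exactly, under general position assumptions, in polynomial time with an exponent that grows with the dimension and the number of modes. Bentert et al. [3] show that such growth is unavoidable under ETH for the related problem of exact line clustering. For fitting unions of flats to bounded integer points, Edwards and Varadarajan [9] and Varadarajan and Xiao [19] obtain near-linear approximation schemes from coresets. Har-Peled [12] shows that small coresets for covering by slabs do not exist for general real data. All these objectives treat the data as an unordered set.

Markov-switching autoregressions [11] are usually fitted by expectation–maximization or other local methods. Bemporad, Breschi, Piga and Boyd [2] formulate *jump models*, which add switching costs to a fitting loss, and note that their coordinate descent need not reach a global optimum. Global methods exist when each segment has its own parameters, as in Ozay [16], but they do not cover modes that recur. For probabilistic automata over a finite alphabet, the parameter space is compact and can be discretized, as in Abe and Warmuth [1]. For the joint problems studied here, we know of no earlier global guarantee whose running time is polynomial in the input length with an exponent independent of the dimension.

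Several of our tools have known sources. The reweighting follows Clarkson [7], and candidate models come from volume sampling [8]. Merging boosted hypotheses into one proper hypothesis appears in Bousquet et al. [6]. Our merging lemma is a variant of a lemma of Rosenthal and its extension to vector sequences by Pór [18]. Bounded obstructions are a familiar source of tractability in constraint satisfaction [10], and removing small probabilities from a fractional solution is a technique from online algorithms [5].

## 2 Problem Formulation

Let $[m]=\{1,\dots,m\}$. Logarithms are natural, and $0\cdot\infty=0$.

The data are pairs $(\mathbf x_t,\mathbf y_t)\in\mathbb R^n\times\mathbb R^p$, $t\in[N]$, divided into one or more *trajectories* of consecutive times. Full-state observation is the case $\mathbf y_t=\mathbf x_{t+1}$. Affine and ARX models are obtained by putting a constant, past outputs and inputs in $\mathbf x_t$. A *model* is a tuple $\mathbf w=(A_1,\dots,A_m)$ of $p\times n$ matrices, viewed as a point of $\mathbb R^d$ with $d=mnp$. A *signal* is a sequence $\sigma\in[m]^N$.

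**Definition 1 (Losses).** The *quadratic loss* of mode $j$ at time $t$ is
$$c_{tj}(\mathbf w)=(\mathbf y_t-A_j\mathbf x_t)^\top Q_j(\mathbf y_t-A_j\mathbf x_t),$$
where $Q_j$ is positive definite and is the identity unless stated otherwise. Given tolerances $\tau_t\ge0$, the *bounded-error loss* is $c_{tj}(\mathbf w)=0$ if $\|\mathbf y_t-A_j\mathbf x_t\|_\infty\le\tau_t$, and $\infty$ otherwise.

**Definition 2 (Switching Laws).** A law $\Gamma$ assigns a cost in $[0,\infty]$ to each word over $[m]$. The cost $\Gamma(\sigma)$ of a signal is the sum over its trajectories.

- A *cost matrix* $\lambda\in[0,\infty]^{m\times m}$ with zero diagonal gives the law that charges $\lambda_{ij}$ whenever $j$ follows $i$.
- A regular language $\mathcal L\subseteq[m]^*$ gives the law that is $0$ on $\mathcal L$ and $\infty$ elsewhere.

The joint objective is
$$J(\mathbf w,\sigma)=\Gamma(\sigma)+\sum_t c_{t\sigma_t}(\mathbf w).$$

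**Definition 3 (Width).** An *obstruction* of length $L$ for $\mathcal L$ is a set $O\subseteq[L]\times[m]$ such that every $\sigma\in\mathcal L$ of length $L$ has $(t,\sigma_t)\in O$ for some $t$. The *width* of $\mathcal L$ is the supremum, over all lengths, of the sizes of inclusion-minimal obstructions.

### 2.1 Joint Identification with a Gap

**Inputs:** The data, a threshold $B>0$ and a gap $\delta\in(0,1]$.

**Output:** FEASIBLE with a pair satisfying $J(\mathbf w,\sigma)\le(1+\delta)B$, or INFEASIBLE if no pair satisfies $J(\mathbf w,\sigma)\le B$. For the bounded-error loss, the returned pair may use tolerances $(1+\delta)\tau_t$.

This adapts the gap formulation of [4], where $\tau_t=\epsilon\|\mathbf x_t\|_\infty+\tau$. We relax the whole tolerance rather than only $\epsilon$, and we drop the magnitude bound.

Our algorithms are randomized. A returned solution is always valid. An incorrect INFEASIBLE has probability at most $1/2$, which repetition reduces. We count arithmetic operations, comparisons and random draws, and in Theorem 1 also evaluations of $\exp$ and $\log$.

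In the first result the law is itself unknown. A Markov chain $P$ on $[m]$ consists of an initial distribution and a transition matrix, and is restarted in each trajectory. The negative log-likelihood per sample, conditional on the regressors, is
$$\mathcal H=-\frac1N\log\sum_{\sigma}P(\sigma)\prod_t\mathcal N(\mathbf y_t;A_{\sigma_t}\mathbf x_t,\Sigma_{\sigma_t}).$$
Unconstrained covariances make the likelihood unbounded. In the manner of Hathaway [13], we call $\Sigma_1,\dots,\Sigma_m$ *$\rho$-bounded* if the largest of all their eigenvalues is at most $\rho$ times the smallest.

**Theorem 1 (Markov Chains).** *Fix $m,n,p$, $\rho\ge1$ and $\delta,\xi\in(0,1]$. Given the data and $h\in\mathbb R$, each of the following can be done in $O(N^{1+\xi})$ operations, with success probability at least $1/2$.*

*(a) If some model, chain and $\rho$-bounded covariances have $\mathcal H\le h$, find such parameters with $\mathcal H\le h+\delta$.*

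*(b) Suppose that, for some model and chain, the chain generates a signal fitting within tolerances $\tau_t$ with probability at least $e^{-hN}$. Find a model and chain that achieve probability at least $e^{-(h+\delta)N}$ with tolerances $(1+\delta)\tau_t$.*

Call a law *easy* if, for all fixed $n,p,\delta,\xi$, its gap problem can be solved in $O(N^{1+\xi})$ operations. In $k$-SUM, we are given $k$ lists of $M$ integers and must decide whether one entry from each list can sum to zero. Call a law *hard* if, for every $k\ge2$, there is $\delta>0$ such that $k$-SUM reduces in linear time to its gap problem with $p=1$ and $n\le m+k-1$.

Under randomized ETH, there is an absolute constant $\alpha>0$ with the following property (Section 5). For every hard law and all large $n$, some fixed gap admits no algorithm with running time $O(N^{\alpha n})$.

**Theorem 2 (Switching Costs).** *Consider either loss. If $\lambda_{ij}\le\lambda_{ib}+\lambda_{bj}$ for all $i,b,j$, then $\lambda$ is easy, and the constant in the running time does not depend on $\lambda$. Every other cost matrix with rational finite entries is hard.*

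**Theorem 3 (Automata).** *For the bounded-error loss, a regular language is easy if its width is finite and hard otherwise. Which case holds is decidable from an automaton for the language.*

**Remark 1.** Taking $\lambda_{ij}\in\{0,\infty\}$ shows that a transition graph with all self-loops is easy if it is transitive and hard otherwise.

**Remark 2.** Let $m,\theta\ge2$, and let $\mathcal L$ require every maximal run of a mode to have length at least $\theta$. This *dwell-time* constraint is hard. To see this, take words of length $(M-1)\theta+1$ with $M\ge2$, and force the modes at times $1,1+\theta,1+2\theta,\dots$ to alternate between 1 and 2. This is an obstruction, because $M$ runs do not fit. If any one forced time is released, the earlier runs can extend to the right, the later runs can extend to the left, and the released time can join a neighboring run. Hence the width is at least $M$ for every $M$.

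**Remark 3.** Bisection on the threshold turns the gap algorithms into approximation schemes. Suppose the data and finite costs are integers of magnitude at most $\Delta$. A nonzero least-squares error is a ratio of Gram determinants and is at least $(N\Delta^2)^{-n}$. A positive finite optimum of $J$ therefore lies between this value and $N(p\Delta^2+\Delta)$, so $O(\log\log(N\Delta))$ thresholds suffice. The same holds in Theorem 1(a) when the least total squared error $R$ over all models and signals is positive, since then $\inf\mathcal H=\frac p2\log(R/N)+O(1)$.

## 3 Reweighting Algorithm

We treat all the laws through one abstraction. For a distribution $\pi$ on signals, write $\pi_{tj}=\Pr_\pi(\sigma_t=j)$. Let $G$ be a convex function from such distributions to $[0,\infty]$. For an array $c\in[0,\infty]^{N\times m}$, define
$$\Phi(c)=\min_\pi\Big[G(\pi)+\sum_{t,j}\pi_{tj}c_{tj}\Big].$$
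We assume that $\Phi(c)$, and the marginals of a minimizer when it is finite, can be computed in $O(N)$ operations. For the laws of Definition 2, take $G(\pi)=\mathbb E_\pi\Gamma(\sigma)$. Then $\Phi(c(\mathbf w))=\min_\sigma J(\mathbf w,\sigma)$, and the Viterbi algorithm finds a minimizing signal.

**Definition 4 (Robustness).** $G$ is *$(\kappa,\beta)$-robust* if, for all $\pi$ and $c$,
$$\Phi(c)\le(1+\kappa)\Big[G(\pi)+\sum_{(t,j):\,\pi_{tj}>\beta}\pi_{tj}c_{tj}\Big].\tag{1}$$
For the bounded-error loss, we require (1) only for arrays with entries in $\{0,\infty\}$.

In words, pairs that $\pi$ rarely uses can be avoided at little cost, however large their losses are.

**Theorem 4.** *Let $\kappa=\delta/16$ and let $G$ be $(\kappa,\beta)$-robust. For fixed $m,n,p,\delta,\xi,\beta$, Algorithm 1 below uses $O(N^{1+\xi})$ operations. Any model $\mathbf q$ it returns has $\Phi(c(\mathbf q))\le(1+\delta)B$, with tolerances $(1+\delta)\tau_t$ in the bounded-error case. If some $\mathbf w^*$ has $\Phi(c(\mathbf w^*))\le B$, it returns a model with probability at least $1/2$.*

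### 3.1 Candidate Models

Put $g=\lceil n/\kappa\rceil$ and $a=mn\max(g,p)$.

**Lemma 1.** *To each $R\subseteq[N]$ we can associate a set $\mathcal C(R)\subseteq\mathcal C([N])$ of at most $(2|R|+1)^a$ models, computable in $O((2|R|+1)^a)$ operations, with the following property. For every model $\mathbf w^*$ and all weights $u_{tj}\ge0$, some $\mathbf w\in\mathcal C(R)$ satisfies*
$$\sum_{t\in R,\,j}u_{tj}c_{tj}(\mathbf w)\le(1+\kappa)\sum_{t\in R,\,j}u_{tj}c_{tj}(\mathbf w^*).$$

*Proof.* Consider first the bounded-error loss. We may assume that the right side is zero. Each row of $A_j^*$ lies in the polyhedron defined by its tolerance constraints at the times with $u_{tj}>0$. A minimal face of this polyhedron is an affine subspace defined by at most $n$ tight constraints, out of $2|R|$ possible ones. Let each row of a candidate range over the least-norm solutions of all consistent systems of at most $n$ such equations. One candidate then makes the left side zero.

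For the quadratic loss, let $S\subseteq R$ index linearly independent regressors. Let $A_S$ map $\mathbf x_t$ to $\mathbf y_t$ for $t\in S$ and vanish on the orthogonal complement of these regressors. Let each matrix of a candidate range over the averages of $g$ such interpolants.

We use the following result of Dereziński and Warmuth [8]. In a scalar least-squares problem whose regressors span $\mathbb R^{n'}$, draw $n'$ observations with probability proportional to the squared determinant of their regressors, and interpolate them. The average of $g$ independent interpolants has expected loss at most $1+n'/g$ times the optimum.

Fix $j$, scale observation $t$ by $\sqrt{u_{tj}}$, and work in the span of the scaled regressors. Positive scaling does not change $A_S$, and the sampling distribution does not depend on the outputs. Apply the result to each coordinate of $Q_j^{1/2}\mathbf y_t$ and add the inequalities. This gives the required matrix for mode $j$. □

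### 3.2 Merging Models

**Lemma 2.** *There is $\ell=\ell(d,\kappa)$ such that, for every $s$, there is $T=T(d,\kappa,s)$ with the following property. From any $\mathbf w^1,\dots,\mathbf w^T\in\mathbb R^d$ we can compute a set $I\subseteq[T]$ of size $s$ and a point $\mathbf q$ such that, for every affine map $F$ into a normed space,*
$$\|F(\mathbf q)\|\le(1+\kappa)\|F(\mathbf w^i)\|\quad\text{for all but fewer than $\ell$ indices } i\in I.$$
*The number of operations depends only on $d,\kappa,s$.*

*Proof.* Choose an integer $v\ge1$ such that $\nu=(1+2^{-v})/(1-2^{-v})$ satisfies $\nu^d\le1+\kappa$. Keeping $v$ fixed, we prove the following claim by induction on $d$, with $\ell=(v+1)^d$. One can choose $I$ and $\mathbf q$ so that every $\ell$-subset $Z\subseteq I$ admits a representation
$$\mathbf q=\sum_{i\in Z}\alpha_i\mathbf w^i,\qquad\sum\alpha_i=1,\qquad\sum|\alpha_i|\le\nu^d.$$
The claim gives $\|F(\mathbf q)\|\le(1+\kappa)\max_{i\in Z}\|F(\mathbf w^i)\|$ for every such $Z$, which implies the lemma.

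The case $d=0$ is trivial. For $d\ge1$, apply the claim to the first $d-1$ coordinates. This gives a point $\mathbf q'$ and an index set $I'$ as large as we wish. Let $\ell'=(v+1)^{d-1}$. For each $\ell'$-subset $Z\subseteq I'$, applying its coefficients to the full vectors gives a point $(\mathbf q',z(Z))$.

Write $Z<Z'$ if every index in $Z$ precedes every index in $Z'$. Split each $3\ell'$-subset of $I'$ into equal parts $Z_1<Z_2<Z_3$, and put $z_i=z(Z_i)$. Color the subset by the truth values of
$$z_1\le z_2,\qquad z_2\le z_3,\qquad|z_3-z_2|\le|z_2-z_1|.$$
If $I'$ is large enough, Ramsey's theorem gives a homogeneous set of size $s+4\ell'$.

Within this set the first two truth values agree, as we see by considering four successive parts. Thus $z_2$ always lies between $z_1$ and $z_3$. After reversing the order of the indices if necessary, the third inequality always holds. Hence $z_3-z_2=\vartheta(z_3-z_1)$ for some $\vartheta\in[0,1/2]$.

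Let $Z_\infty$ consist of the last $\ell'$ indices, let $I$ consist of the first $s$, and put $z_\infty=z(Z_\infty)$ and $\mathbf q=(\mathbf q',z_\infty)$. Split any $\ell$-subset of $I$ into equal parts $Z_0<\dots<Z_v$. Applying the last relation to the triples $(Z_{i-1},Z_i,Z_\infty)$ gives $z_\infty-z_v=\vartheta(z_\infty-z_0)$ with $0\le\vartheta\le2^{-v}$. Therefore
$$\mathbf q=\frac{(\mathbf q',z_v)-\vartheta\,(\mathbf q',z_0)}{1-\vartheta}.$$
The coefficients of this representation sum to 1, and their absolute values sum to at most $\nu\cdot\nu^{d-1}$. Every step is a finite search. □

### 3.3 The Algorithm and Its Analysis

Set $k=\lceil3a/\xi\rceil$ and $s=\lceil2(\ell+k)/(\kappa\beta)\rceil$, and take $T$ from Lemma 2. These numbers do not depend on $N$. Set also
$$K=\lceil(3N)^{1/k}\rceil,\qquad\Theta=2KTB,\qquad r=\big\lceil2(KT/\kappa)^2\log\big(8T(2N+1)^a\big)\big\rceil.$$

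**Algorithm 1: Joint identification.**

1. Set $\omega_t=1$ for all $t$.
2. For $i=1,\dots,T$:
   - (a) Put $\mu_t=\omega_t/\sum_{t'}\omega_{t'}$. Define the capped losses $\tilde c_{tj}(\mathbf w)=\min\{c_{tj}(\mathbf w),\Theta\mu_t\}$.
   - (b) Draw $r$ independent times from $\mu$, and let $R$ be the set of times drawn.
   - (c) Choose $\mathbf w^i\in\mathcal C(R)$ minimizing $\Phi(\tilde c(\mathbf w))$. If the minimum exceeds $(1+4\kappa)B$, return INFEASIBLE.
   - (d) Let $\pi^i$ attain $\Phi(\tilde c(\mathbf w^i))$. Let $e^i_t$ be the sum of $\pi^i_{tj}$ over the modes $j$ with $c_{tj}(\mathbf w^i)>\Theta\mu_t$. Multiply each $\omega_t$ by $1+Ke^i_t$.
3. Return the point $\mathbf q$ that Lemma 2 gives for $\mathbf w^1,\dots,\mathbf w^T$.

**Lemma 3.** *If $\Phi(c(\mathbf w^*))\le B$, then each round returns INFEASIBLE with probability at most $1/(2T)$, conditionally on the earlier rounds.*

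*Proof.* Let $\pi^*$ attain $\Phi(c(\mathbf w^*))$. Define
$$X_t(\mathbf w)=\frac1{\mu_t}\sum_j\pi^*_{tj}\tilde c_{tj}(\mathbf w)\in[0,\Theta].$$
Let $X(\mathbf w)$ be its mean under $\mu$, and $\hat X(\mathbf w)$ its sample mean. Hoeffding's inequality and a union bound show that, with probability at least $1-1/(2T)$, we have $|X-\hat X|\le\kappa B$ on all of $\mathcal C([N])\cup\{\mathbf w^*\}$.

Apply Lemma 1 with the weights that occur in $\hat X$, but give weight zero to the pairs with $c_{tj}(\mathbf w^*)>\Theta\mu_t$. At those pairs, no model has a larger capped loss than $\mathbf w^*$. We obtain $\mathbf w\in\mathcal C(R)$ with $\hat X(\mathbf w)\le(1+\kappa)\hat X(\mathbf w^*)$. Hence
$$\Phi(\tilde c(\mathbf w))\le G(\pi^*)+X(\mathbf w)\le(1+\kappa)\big(G(\pi^*)+X(\mathbf w^*)\big)+3\kappa B\le(1+4\kappa)B.\qquad□$$

**Lemma 4.** *If all rounds are completed, then $\sum_ie^i_t\le k$ for every $t$.*

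*Proof.* In round $i$, we have $\Theta\sum_t\mu_te^i_t\le\Phi(\tilde c(\mathbf w^i))\le2B$. The total weight is therefore multiplied by $1+K\sum_t\mu_te^i_t\le1+1/T$. At the end it is at most $3N\le K^k$. Since $1+Kx\ge K^x$ on $[0,1]$, the final value of $\omega_t$ is at least $K^{\sum_ie^i_t}$. □

*Proof of Theorem 4.* Lemma 3 gives the success probability. Each round evaluates $O(r^a)=O(N^{2a/k}\log^aN)=O(N^\xi)$ candidates, at $O(N)$ operations each. It remains to bound the objective at $\mathbf q$.

Let $\pi$ be the average of $\pi^i$ over $i\in I$, and let $\tilde c^{\,i}$ be the capped losses of $\mathbf w^i$ in round $i$. Let $c^+$ be the losses of $\mathbf q$ computed after dividing each residual by $1+\kappa$.

Fix a pair with $\pi_{tj}>\beta$. Apply Lemma 2 to $F(\mathbf w)=\mathbf y_t-A_j\mathbf x_t$, in the norm that defines the loss. This gives $c^+_{tj}\le c_{tj}(\mathbf w^i)$ for all but $\ell$ indices $i\in I$. By Lemma 4, the rounds in which the loss at this pair exceeds its cap contribute at most $k$ to $\sum_i\pi^i_{tj}$. Since $\ell+k\le\kappa s\pi_{tj}/2$, we get
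$$\frac1s\sum_{i\in I}\pi^i_{tj}\tilde c^{\,i}_{tj}\ge\Big(1-\frac\kappa2\Big)\pi_{tj}c^+_{tj}\ge\frac{\pi_{tj}c^+_{tj}}{1+\kappa}.$$
Robustness and the convexity of $G$ now give
$$\Phi(c^+)\le\frac{(1+\kappa)^2}{s}\sum_{i\in I}\Big[G(\pi^i)+\sum_{t,j}\pi^i_{tj}\tilde c^{\,i}_{tj}\Big]\le(1+\kappa)^2(1+4\kappa)B.$$

For the bounded-error loss, $c^+$ is the loss of $\mathbf q$ with tolerances $(1+\kappa)\tau_t$. For the quadratic loss, $c(\mathbf q)=(1+\kappa)^2c^+$. In both cases the total factor is at most $(1+\kappa)^8\le1+\delta$. □

For the laws of Definition 2, each $\pi^i$ is a single signal, so the weights $\omega_t$ are integers at most $3N$. Each model is computed from the data by a bounded number of operations. On integer data of magnitude at most $\Delta$, with costs and threshold of comparable bit length, all numbers therefore have $O(\log(N\Delta))$ bits. The upper bounds in Theorems 2 and 3 thus also hold in the bit model, up to a factor polynomial in $\log(N\Delta)$.

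## 4 Robust Switching Laws

### 4.1 Markov Chains

The Gibbs variational principle states that
$$-\log\sum_\sigma P(\sigma)e^{-\sum_tc_{t\sigma_t}}=\min_\pi\Big[\mathrm{KL}(\pi\|P)+\sum_{t,j}\pi_{tj}c_{tj}\Big].\tag{2}$$
The forward–backward algorithm computes this value and the optimal marginals in $O(N)$ operations.

**Lemma 5.** *Suppose all initial and transition probabilities of $P$ are at least $\eta>0$, and let $1\le g_j\le C_0$. For every $\kappa>0$, the function $G(\pi)=\mathrm{KL}(\pi\|P)+\sum_{t,j}\pi_{tj}g_j$ is $(\kappa,\beta)$-robust for some $\beta=\beta(m,\eta,C_0,\kappa)>0$.*

*Proof.* Let $\beta\le1/(2m)$ and draw $\sigma$ from $\pi$. Whenever $\pi_{t\sigma_t}\le\beta$, replace $\sigma_t$ by a fixed most probable mode at time $t$. Call the result $\sigma'$ and its distribution $\pi'$. Each symbol changes with probability at most $m\beta$. Thus $\pi'_{tj}=0$ when $\pi_{tj}\le\beta$, and always $\pi'_{tj}\le(1+m^2\beta)\pi_{tj}$.

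Write $G(\pi)=\mathbb E[-\log P(\sigma)+\sum_tg_{\sigma_t}]-H(\sigma)$, where $H$ is entropy. Changing one symbol changes the bracket by at most $C_0+2\log(1/\eta)$. By Fano's inequality, with $H_2$ the binary entropy,
$$H(\sigma)-H(\sigma')\le\sum_tH(\sigma_t\mid\sigma'_t)\le N\big(H_2(m\beta)+m\beta\log m\big).$$
For small $\beta$, we therefore have $G(\pi')\le G(\pi)+\kappa N\le(1+\kappa)G(\pi)$ and $m^2\beta\le\kappa$. Using $\pi'$ in the definition of $\Phi$ proves (1). □

*Proof of Theorem 1.* We show that a bounded number of guesses covers all parameters except the matrices.

**The chain.** Choose an integer $L$ with $1-m/L\ge e^{-\delta/3}$. Replace each initial or transition probability $x$ by $(\lfloor(L-m)x\rfloor+1)/L$, and give the remaining mass of each distribution to any one of its entries. Every probability becomes a positive multiple of $1/L$, and each $P(\sigma)$ is multiplied by at least $e^{-\delta N/3}$. We enumerate all such chains and replace $h$ by $h'=h+\delta/3$.

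**The covariances in (a).** Multiplying the outputs and matrices by $x>0$, and the covariances by $x^2$, adds $p\log x$ to $\mathcal H$. We may therefore assume $h'=\frac p2\log(2\pi)$. Put $F=N(\mathcal H-h')$. By (2), with $Q_j=\frac12\Sigma_j^{-1}$,
$$F=\min_\pi\Big[\mathrm{KL}(\pi\|P)+\sum_{t,j}\pi_{tj}\big(\tfrac12\log\det\Sigma_j+c_{tj}(\mathbf w)\big)\Big].$$

Take parameters with $F\le0$, and multiply all covariances by the largest common factor that keeps $F\le0$. This factor exists because $F$ is continuous in it and tends to infinity. Now $F=0$, and doubling the covariances makes $F$ positive.

Let $\pi$ be the current minimizer and put $V=\sum\pi_{tj}c_{tj}$. Evaluating the doubled objective at $\pi$ gives $0<\frac{Np}2\log2-\frac V2$, so $V\le Np$. Also $0\le\mathrm{KL}(\pi\|P)\le N\log L$. Since $F=0$, a weighted average of the numbers $\log\det\Sigma_j$ lies in $[-2p-2\log L,\,0]$. By $\rho$-boundedness, all eigenvalues lie in $[1/C_1,C_1]$ for a constant $C_1(m,p,\rho,\delta)$.

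The $\rho$-bounded tuples with eigenvalues in this interval form a compact set. Choose a finite subset that approximates each tuple within a factor $1+\delta/(6p)$ in both directions of the semidefinite order. Since $V\le Np$, moving to this subset raises $F$ by at most $\delta N/3$.

**The matrices in (a).** Let $C_2=1+\frac p2\log C_1$. For each guess, use Lemma 5 with $g_j=\frac12\log\det\Sigma_j+C_2$, so that $\Phi=F+C_2N$. Apply Theorem 4 with $B=(C_2+\delta/3)N$ and gap $\delta/(3C_2+3)$. The correct guess succeeds with probability at least $1/2$. Every returned model has $F\le2\delta N/3$, that is, $\mathcal H\le h+\delta$.

**Part (b).** We may assume $0\le h\le\log m$, because the uniform chain gives every signal probability $m^{-N}$. For each guessed chain, use $g_j=1$, threshold $B=(1+h')N$ and gap $\delta/(6+3\log m)$. The conclusion follows from (2) and Theorem 4. □

### 4.2 Switching Costs

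Replacing symbols one at a time, as in Lemma 5, can create $\Omega(N)$ switches. This is too many when switches are rare and expensive. The next lemma reroutes the signal, even when the costs have unrelated magnitudes or are infinite.

**Lemma 6.** *Let $\lambda$ satisfy the triangle inequality, and let $0<\kappa<1$. Then $G(\pi)=\mathbb E_\pi\Gamma$ is $(\kappa,\beta)$-robust with $\beta=e^{-L}/m$, where $L=6m^5/\kappa$.*

*Proof.* Both sides of (1) add over trajectories, so consider one trajectory. We may assume that the bracket in (1) is finite. Let $C$ be any larger number. It suffices to find a signal of total cost at most $(1+\kappa)C$.

Put $\lambda'(i,j)=\min(\lambda_{ij},2C)$, which still satisfies the triangle inequality, and let $\Gamma'$ be its law. A signal of cost below $2C$ under $\Gamma'$ has the same cost under $\Gamma$. We may therefore work with $\Gamma'$. Let $\sigma$ be drawn from $\pi$.

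**A hierarchy on the modes.** Let $\Lambda(i,j)=\lambda'(i,j)+\lambda'(j,i)$. Let $U(i,j)$ be the minimum, over all sequences of modes from $i$ to $j$, of the largest $\Lambda$-length of a step. Then $U$ is an ultrametric, possibly with zero distances, and $U\le\Lambda\le mU$.

Close the walk $\sigma$ with one more transition and decompose it into simple cycles. Each cycle has at most $m$ edges, and the $\Lambda$-length of each edge is at most the $\lambda'$-cost of its cycle. Hence
$$\sum_{t\ge2}\mathbb E\,U(\sigma_{t-1},\sigma_t)\le m\big(\mathbb E\,\Gamma'(\sigma)+2C\big)\le3mC.\tag{3}$$

Call the closed $U$-balls and the singletons *clusters*. Any two clusters are nested or disjoint. For a cluster $X$, define
$$f_t(X)=\min_{\text{clusters }Y\supseteq X}\ \frac1{|Y|}\sum_{j\in Y}\pi_{tj},$$
and write $f_t(j)=f_t(\{j\})$. This score has three properties.

1. We have $\pi_{tj}/m\le f_t(j)\le\pi_{tj}$.
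2. We have $\max_{j\in X}f_t(j)=f_t(X)$. To attain the maximum, repeatedly pass to a maximal proper subcluster with the largest average. In particular, $\max_jf_t(j)=1/m$.
3. If $X$ is a ball of radius $x$, then $|f_t(X)-f_{t-1}(X)|\le\Pr(U(\sigma_{t-1},\sigma_t)>x)$. Indeed, every cluster containing $X$ is a union of balls of radius $x$, so only steps longer than $x$ can enter or leave it.

**The new signal.** Independently of $\sigma$, draw $\theta\in[\beta,1/m)$ with density $1/(L\theta)$. For every interval $E$ of length $|E|$,
$$\mathbb E\big[\theta\,\mathbf 1\{\theta\in E\}\big]\le|E|/L.\tag{4}$$
Let $S_t=\{j:f_t(j)>\theta\}$. This set is nonempty by property 2, and $\Pr(\sigma_t\notin S_t\mid\theta)\le m^2\theta$ by property 1.

If $\sigma_t\in S_t$, put $\sigma'_t=\sigma_t$. Otherwise let $\sigma'_t$ be a mode of $S_t$ that is $U$-nearest to $\sigma'_{t-1}$, or any mode of $S_1$ when $t=1$.

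**Its loss.** We have
$$\Pr(\sigma'_t=j\mid\theta)\le(\pi_{tj}+m^2\theta)\,\mathbf 1\{\theta<\pi_{tj}\}.$$
Thus $\sigma'$ never uses a pair with $\pi_{tj}\le\beta$. By (4), it uses any other pair with probability at most $(1+m^2/L)\pi_{tj}$.

**Its switching cost.** For $t\ge2$, the triangle inequality gives
$$\lambda'(\sigma'_{t-1},\sigma'_t)+\lambda'(\sigma'_t,\sigma_t)\le\lambda'(\sigma'_{t-1},\sigma_{t-1})+\lambda'(\sigma_{t-1},\sigma_t)+\mathbf 1\{\sigma_t\notin S_t\}\,\Lambda(\sigma'_{t-1},\sigma'_t).$$
Let $\zeta_t=\max_{i\in S_{t-1}}\min_{j\in S_t}U(i,j)$, which depends on $\theta$ but not on $\sigma$. When $\sigma_t\notin S_t$, the last term is at most $m\zeta_t$. Summing over $t$ and taking expectations gives
$$\mathbb E\,\Gamma'(\sigma')\le\mathbb E\,\Gamma'(\sigma)+2Cm^2\,\mathbb E\theta+m^3\sum_{t\ge2}\mathbb E[\theta\zeta_t].\tag{5}$$

If $\zeta_t>x$, then one of the at most $m$ balls $X$ of radius $x$ meets $S_{t-1}$ and misses $S_t$. By property 2, this means $f_t(X)\le\theta<f_{t-1}(X)$. Property 3 and (4) yield
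$$\mathbb E[\theta\zeta_t]=\int_0^\infty\mathbb E\big[\theta\,\mathbf 1\{\zeta_t>x\}\big]\,dx\le\frac mL\,\mathbb E\,U(\sigma_{t-1},\sigma_t).$$

By (3) and (4), the last two terms of (5) total at most $(2m+3m^5)C/L$. Adding the loss, the expected total cost of $\sigma'$ is at most $(1+6m^5/L)C=(1+\kappa)C$. Some outcome achieves this bound. □

Lemma 6 and Theorem 4 prove the first half of Theorem 2.

### 4.3 Automata

**Lemma 7.** *For the bounded-error loss, the law of a language of finite width $W$ is $(\kappa,1/(W+1))$-robust for every $\kappa>0$.*

*Proof.* Suppose the right side of (1) is finite. Then $\pi$ is supported on admissible signals, and $c_{tj}=0$ whenever $\pi_{tj}>\beta$. In any trajectory, the pairs with $\pi_{tj}\le\beta$ cannot form an obstruction. Otherwise, at most $W$ of them would meet every admissible word, although their total probability is at most $W\beta<1$. Some admissible signal therefore avoids them all, and $\Phi(c)=0$. □

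Together with Theorem 4, this proves the easy case of Theorem 3.

## 5 Hardness of the Remaining Laws

Every remaining law can test whether a given mode fits at least one of many data points. We first isolate this property.

**Definition 5 (Selectors).** A law *has selectors* if there are a mode $b$ and constants $\gamma_0<\gamma_1\le\infty$ such that the following holds. For every $M$, one can construct in $O(M)$ time a sequence of $O(M)$ sets $S_t\subseteq[m]$, with $M$ *marked* times at which $b\notin S_t$, satisfying three conditions.

1. Every word with $\sigma_t\in S_t$ for all $t$ costs at least $\gamma_1$.
2. If $b$ is also allowed at any one marked time, some word costs at most $\gamma_0$.
3. If $b$ is also allowed at all marked times, every word still costs at least $\gamma_0$.

**Lemma 8.** *Cost matrices that violate the triangle inequality have selectors. So do regular languages of infinite width, and finiteness of the width is decidable.*

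*Proof.* If $\lambda_{ij}>\lambda_{ib}+\lambda_{bj}$, then $i,b,j$ are distinct. Take the set $\{i\}$, then $M$ marked copies of $\{i,j\}$, then $\{j\}$. The conditions hold with $\gamma_0=\lambda_{ib}+\lambda_{bj}$ and $\gamma_1=\lambda_{ij}$.

For a language, encode a set $O\subseteq[L]\times[m]$ by the word with letters $O_t=\{j:(t,j)\in O\}$. The non-obstructions form a regular language, since an automaton can guess an admissible word avoiding $O$. Hence the obstructions are regular. The non-minimal obstructions are regular too, since an automaton can guess a pair to delete. We can therefore construct a deterministic automaton for the minimal obstructions. Delete its states that lie on no accepting run.

If no cycle reads a nonempty letter, then accepted words have boundedly many nonempty letters, and the width is finite. Otherwise, repeat such a cycle $M$ times inside an accepting run. This gives a minimal obstruction of length $O(M)$ in which a fixed mode $b$ is blocked at $M$ times, so the width is infinite. Mark those times and put $S_t=[m]\setminus O_t$. By minimality, the conditions hold with $\gamma_0=0$ and $\gamma_1=\infty$. □

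**Lemma 9.** *Suppose that $\Gamma$ has selectors, that its finite values are rational, and that every mode occurs in a word of cost zero. Then $\Gamma$ is hard for either loss.*

*Proof.* Consider a $k$-SUM instance with lists of size $M$. Regressors have the form $\mathbf x=(\mathbf v,\mathbf z)\in\mathbb R^{k-1}\times\mathbb R^m$. The intended model has an unknown vector $\mathbf u\in\mathbb R^{k-1}$, and its mode $j$ predicts
$$z_j+\mathbf 1\{j=b\}\langle\mathbf u,\mathbf v\rangle.\tag{6}$$
To *allow* a set $S$ at some time, use $y=0$ and $\mathbf v=0$, with $z_j=0$ for $j\in S$ and $z_j=1$ otherwise. We use three kinds of trajectories.

**Anchors fix the matrices.** Call all coordinates of mode $j\ne b$ *pinned*, and call the $\mathbf z$-coordinates of mode $b$ pinned. For each $j$, take $mn$ regressors supported on its pinned coordinates, with entries $(1,i,i^2,\dots)$ there, for $i\in[mn]$. Give them the outputs (6). Put each in its own trajectory, at a position where some zero-cost word uses $j$. Fill the other positions of that word with $(\mathbf x,y)=(0,0)$.

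**Tests fix the labels.** For a permutation $\phi$ of the modes, let $\Gamma^\phi(\sigma)=\Gamma(\phi\circ\sigma)$. Choose a finite set $\mathcal F$ of words, closed under permutations of the modes, that distinguishes all distinct laws $\Gamma^\phi$. Let $\mathcal F_0$ be the subset on which $\Gamma$ is finite.

By counting, any $\Gamma^\phi$ that is finite on $\mathcal F_0$ is infinite on $\mathcal F\setminus\mathcal F_0$. Distinct laws of this kind therefore differ on $\mathcal F_0$. Choose positive integer multiplicities for the words of $\mathcal F_0$ so that exactly one law $\Gamma^\phi$ minimizes their total cost. Relabeling changes neither the problem nor the hypotheses, so we may assume from the outset that this law is $\Gamma$.

Include the words with these multiplicities as trajectories, allowing only the prescribed mode at each time. Let $B_0$ be their total cost under $\Gamma$. After scaling up the multiplicities, every $\Gamma^\phi\ne\Gamma$ pays at least $B_0+k\gamma_0+1$ on them.

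**Selectors encode the lists.** Let $\mathbf v_1,\dots,\mathbf v_{k-1}$ be the standard basis, and let $\mathbf v_k=-\sum_{i<k}\mathbf v_i$. For list $i$, include a trajectory allowing the sets $S_t$ of a selector. Assign one list entry $\alpha$ to each marked time, and there change the regressor by setting $\mathbf v=\mathbf v_i$ and $z_b=-\alpha$. Mode $b$ of (6) then has residual $|\langle\mathbf u,\mathbf v_i\rangle-\alpha|$.

**The threshold.** Put $\gamma=\min(1,\gamma_1-\gamma_0)$, $B=B_0+k\gamma_0+\gamma/2$ and $\delta=\gamma/(4B)$. Then $(1+\delta)B<B_0+k\gamma_0+\gamma$. Multiply all data by a large integer $Z$, and use $\tau_t=1$ for the bounded-error loss. There are $O(M)$ data points.

Suppose entries $\alpha_1,\dots,\alpha_k$ sum to zero. Then $\mathbf u=(\alpha_1,\dots,\alpha_{k-1})$ gives a solution with zero residuals and cost $B_0+k\gamma_0\le B$.

Conversely, take any valid FEASIBLE output. Before scaling, its residuals are at most $\eta=\max(2,\sqrt{2B})/Z$. For each $j$, some returned mode fits at least $n$ of the anchors of $j$. Inverting a Vandermonde matrix shows that this mode agrees with (6) on the pinned coordinates of $j$, up to $C_n\eta$, where $C_n$ depends only on $n$. For small $\eta$, different $j$ give different modes. The returned model thus has the form (6), up to this error and a permutation $\phi$.

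Let $X$ bound the $L_1$ norms of the unscaled regressors, and choose $Z$ so that $\eta(1+C_nX)<1/(2k)$. Read the returned signal in the intended labels. Its residuals under (6) are then less than $1/k$. In tests and selectors it therefore uses only allowed modes, except that it may use $b$ at a marked time with $|\langle\mathbf u,\mathbf v_i\rangle-\alpha|<1/k$.

The tests force $\Gamma^\phi=\Gamma$. Conditions 1 and 3 of Definition 5 then force every selector to use $b$ at a marked time. Since $\sum_i\mathbf v_i=0$, the corresponding entries satisfy $|\sum_i\alpha_i|<1$. They are integers, so their sum is zero. □

For a cost matrix, words of length one cost zero. For a language, we first delete the modes that occur in no admissible word, which changes neither the problem nor the width. Lemmas 8 and 9 now complete the proofs of Theorems 2 and 3.

The consequence under ETH is standard (see also [17]). By sparsification [14] and the usual reduction from 3-SAT, randomized ETH implies that Subset Sum on $V$ integers of $O(V)$ bits needs time $2^{\Omega(V)}$. Split the integers into $k$ groups, list the subset sums of each group, and subtract the target from one list. This gives $k$-SUM with $M=2^{\lceil V/k\rceil}$, which therefore needs time $M^{\Omega(k)}$. Our reduction has $N=O(M)$ and $Z=O(X)$, so the bound $N^{\Omega(n)}$ already holds for integer data with $O(n\log N)$ bits.

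## 6 Conclusions: Limitations, Future Work and Broader Impacts

With a gap and fixed dimensions, the dynamics and a Markov switching law can be learned jointly in almost linear time, from arbitrary data. For switching costs and automata, we have determined under randomized ETH exactly which laws allow the same running time.

The results have four main limitations.

- (a) Lemma 2 uses hypergraph Ramsey numbers, so our bounds on the constants are of tower type. We have not implemented the algorithm.
- (b) The regressors must be observed. Hidden continuous states and state-dependent guards are not covered.
- (c) Theorem 3 concerns the bounded-error loss, and Theorem 2 requires a zero diagonal. A classification of general weighted automata remains open.
- (d) The lower bounds use several trajectories and exogenous regressors. We do not claim them for a single trajectory of an autonomous system.

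The work is theoretical, but it bears on a common modeling choice. Slow switching can be expressed by a switching penalty, a Markov chain or a minimum dwell time. The first two admit global guarantees in almost linear time. Under randomized ETH, the third does not.
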